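# Interpolation, Approximation and Hausdorff Dimension for Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep residual network, idealized as a control system on $\mathbb R^d$, may fit arbitrary data on every finite set and still fail to be a universal approximator. We ask how large the sets are on which such a system can approximate every continuous map. For $d\ge2$, we prove that every interpolating system does so on some compact set of positive length, and that no dimension larger than one can be guaranteed. We then study residual networks with bounded weights and a skip matrix $L$. They interpolate if and only if the smallest eigenvalue of $L+L^\top$ is negative, and they are universal approximators if and only if the sum of these eigenvalues is negative. For periodic activations, the critical dimension in between is given by the Kaplan–Yorke formula and takes every value in $(1,d]$. Finally, interpolation forces approximation in probability for a data distribution prescribed in advance if and only if that distribution is purely atomic.

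**Key words.** deep neural networks, controllability, universal interpolation, Hausdorff dimension, Kaplan–Yorke formula

**MSC codes.** 93B05, 41A65, 37C45, 68T07

## 1. Introduction

A residual network (ResNet) with many layers can be modelled by a controlled differential equation, with depth as time and the weights as controls. Its expressive power is then a property of the set of flow maps, and two such properties have been studied extensively [2, 7, 15, 16]. The *universal interpolation property* (UIP) asks that the flow maps match arbitrary data on finite sets. The *universal approximation property* (UAP) asks that they be dense in $L^p$ on compact sets, with respect to Lebesgue measure.

Cheng, Li, Lin and Shen [6] showed that neither property implies the other. Their system with the UIP but without the UAP preserves area, so it cannot compress a disc. Álvarez-López, Cheng, Zhang and Li [3] used the same mechanism to separate interpolation from the approximation of probability measures. In the positive direction, approximation follows from interpolation under uniform bounds on the control time [6] or on Lipschitz constants [3]. For several families containing all affine controls or having affine symmetries, criteria were obtained by Cai and Duan [4] and by Cai and Tai [5].

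These results do not say what interpolation implies by itself. Finite sets have dimension $0$ and Lebesgue measure has dimension $d$, while data are commonly modelled as lying on a set of intermediate dimension. A volume obstruction says nothing about such a set. One might therefore hope that the UIP always gives approximation on low-dimensional data, or suspect that it gives nothing in positive dimension.

We show that both guesses are wrong. Define the *approximation dimension* of a system as the supremum of the Hausdorff dimensions of the compact sets on which it approximates every continuous map. The UIP forces this number to be at least one, with no assumption of smoothness, symmetry or uniformity (Theorem 2.3). We compute it exactly for a class of weight-constrained ResNets (Theorem 2.4). This shows that the bound one is optimal, and it exhibits the UIP and the UAP as the two extreme cases of a single spectral inequality. We also determine the data distributions on which *every* interpolating system approximates (Theorem 2.6).

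The closest precedents known to us are in dynamical systems. Xiong and Yang [18] constructed uncountable sets on which the iterates of a mixing map approximate every continuous map. For shift maps such sets can have full dimension [14, 17], and Lemma 3.4 adapts the digit-prescription idea of those works. Lemma 3.2 is in the spirit of Falconer's sets with large intersections [10]. Our upper bound uses the covering argument of Douady and Oesterlé [8], and the resulting formula is the one proposed by Kaplan and Yorke [11] for attractors.

## 2. Formulation and Results

### 2.1. Control system and flow map

Throughout, $d\ge2$, norms are Euclidean, and $B(x,r)$ is an open ball. A *control family* $\mathcal F$ is a set of globally Lipschitz vector fields on $\mathbb R^d$. Write $\varphi^f_t$ for the flow of $f$. As in [6], the attainable sets are
$$
\mathcal A_{\mathcal F,T}=\Big\{\varphi^{f_m}_{t_m}\circ\cdots\circ\varphi^{f_1}_{t_1}\ \Big|\ m\ge1,\ f_i\in\mathcal F,\ t_i\ge0,\ \sum t_i\le T\Big\},\qquad
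\mathcal A_{\mathcal F}=\bigcup_{T\ge0}\mathcal A_{\mathcal F,T}.
$$
Their elements are homeomorphisms of $\mathbb R^d$. We denote by $\bar{\mathcal A}_{\mathcal F}$ the closure of $\mathcal A_{\mathcal F}$ under locally uniform convergence. It is closed under composition.

Let $\Omega_N\subset\mathbb R^{Nd}$ be the set of $N$-tuples of distinct points, on which maps and vector fields act componentwise. The family has the *exact UIP* if for all $N$ and all $X,Y\in\Omega_N$ some $\varphi\in\mathcal A_{\mathcal F}$ satisfies $\varphi(X)=Y$. It has the *approximate UIP* if $\varphi(X)$ can be made arbitrarily close to $Y$. It has the *UAP* if $\mathcal A_{\mathcal F}$ is dense in $L^p(K;\mathbb R^d)$ for every compact $K$. The choice of $p\in[1,\infty)$ will not matter.

### 2.2. Universal sets and approximation dimension

**Definition 2.1.** A compact set $K\subset\mathbb R^d$ is *universal* for $\mathcal F$ if $\mathcal A_{\mathcal F}$ is dense in $C(K;\mathbb R^d)$. The *approximation dimension* of $\mathcal F$ is
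$$
\operatorname{adim}\mathcal F=\sup\{\dim_H K\mid K\text{ is universal for }\mathcal F\}.
$$

By a *distribution* we mean a compactly supported Borel probability measure on $\mathbb R^d$.

**Definition 2.2.** Given a distribution $\mu$, the family $\mathcal F$ has the *$\mu$-UAP* if for every continuous $F:\mathbb R^d\to\mathbb R^d$ and $\varepsilon>0$ there is $\varphi\in\mathcal A_{\mathcal F}$ with $\mu\{|\varphi-F|>\varepsilon\}<\varepsilon$.

Density in any $L^p(\mu)$ implies the $\mu$-UAP. By Lemma 3.1, the $\mu$-UAP holds exactly when $\mu$ is carried by countably many universal sets, so $\operatorname{adim}\mathcal F$ also governs approximation in the mean. The approximate UIP says that all finite sets are universal. The UAP implies $\operatorname{adim}\mathcal F=d$.

We write $W_\infty(\mu,\nu)$ for the least $\delta$ such that some coupling of $\mu$ and $\nu$ is carried by $\{|x-y|\le\delta\}$.

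### 2.3. Main results

#### 2.3.1. Interpolation forces dimension one

**Theorem 2.3.** *Let $\mathcal F$ have the approximate UIP. Then every distribution is a $W_\infty$-limit of distributions $\mu$ that have universal support and satisfy*
$$
\sup_{x,\,r>0}\ \mu(B(x,r))/r<\infty .
$$
*In particular, some universal set has positive one-dimensional Hausdorff measure, and $\operatorname{adim}\mathcal F\ge1$.*

The extra dimension comes from connectedness. A homeomorphism that sends two points into a ball also sends an arc joining them into that ball.

#### 2.3.2. A Kaplan–Yorke formula for constrained ResNets

Let $\sigma\in C^2(\mathbb R)$ be non-affine with $|\sigma'|,|\sigma''|\le1$, for example $\tanh$ or $\sin$. Consider the neurons with bounded weights
$$
\mathcal N=\big\{x\mapsto w\,\sigma(a\cdot x+\beta)\ \big|\ w,a\in\mathbb R^d,\ \beta\in\mathbb R,\ |w|(|a|+|a|^2)\le\tfrac12\big\}.
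$$
For $L\in\mathbb R^{d\times d}$, we allow rigid motions, non-linear layers, and the linear skip layer $L$:
$$
\mathcal F_L=\{Sx+b\mid S^\top=-S,\ b\in\mathbb R^d\}\ \cup\ \{x+v(x)\mid v\in\mathcal N\}\ \cup\ \{Lx\}.
$$
Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $(L+L^\top)/2$. Interpolate their partial sums by the convex function
$$
\Sigma(s)=\lambda_1+\dots+\lambda_k+(s-k)\lambda_{k+1},\qquad k\le s\le k+1,\quad k=0,\dots,d-1.
$$

**Theorem 2.4.**

1. *$\mathcal F_L$ has the exact UIP if and only if $\Sigma(1)<0$.*
2. *$\mathcal F_L$ has the UAP if and only if $\Sigma(d)<0$.*
3. *If $\Sigma(1)<0$, then*
$$
\operatorname{adim}\mathcal F_L\le s_L:=\sup\{s\in[1,d]\mid\Sigma(s)<0\},
$$
*and equality holds if $\sigma$ is periodic.*

Take $\sigma=\sin$ and $L=\operatorname{diag}(1-s,1,\dots,1)$. Then $\Sigma(t)=t-s$ for $t\ge1$, which gives the following.

**Corollary 2.5.** *For every $s\in(1,d]$ there is a family of real-analytic fields with the exact UIP, without the UAP, and with approximation dimension $s$. Hence the bound one in Theorem 2.3 is optimal for every $d\ge2$.*

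For learning, this means that low intrinsic dimension of the data does not close the gap between the UIP and the UAP. When $s<2$, the network fits every finite data set, but it lacks the $\mu$-UAP for the normalized area measure on any compact piece of smooth surface. This holds however large $d$ is, so padding the data with zeros does not help.

For control theory, the theorem identifies the resource that each task needs. One contracting direction suffices to steer all finite ensembles. To steer an ensemble of dimension greater than $s$, the system must be able to contract $s$-dimensional volume.

#### 2.3.3. Prescribed distributions

The distributions in Theorem 2.3 depend on the system. If the distribution is fixed first, only the trivial implication survives.

**Theorem 2.6.** *For a distribution $\mu$, the following are equivalent.*

1. *$\mu$ is purely atomic.*
2. *Every control family with the approximate UIP has the $\mu$-UAP.*
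3. *Every control family of smooth bounded fields with the exact UIP has the $\mu$-UAP.*

Our results concern the flow maps themselves, without a terminal map. We do not know whether $\operatorname{adim}\mathcal F=1$ is attained by a family with the UIP, or whether equality in Theorem 2.4 holds for $\tanh$.

## 3. Proof of Main Results

### 3.1. Preliminaries

We use the following known facts.

**(P1) Splitting** ([1, Chap. 8], [5, Lemma 3.3]). Let $f_t(x)$, $0\le t\le T$, be piecewise continuous in $t$ and uniformly Lipschitz in $x$. If each $f_t$ is a locally uniform limit of non-negative linear combinations of elements of $\mathcal F$, then the time-$T$ map of $\dot x=f_t(x)$ belongs to $\bar{\mathcal A}_{\mathcal F}$.

**(P2) Controllability** ([6, Proposition 3.2] and its proof). Suppose that a family of complete $C^1$ fields on a connected open set is closed under $f\mapsto-f$ and spans every tangent space. Then any point can be steered to any other. Moreover, from each point a whole neighbourhood of it is reached in time at most $1$.

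**(P3) Density** [13]. If $\sigma$ is continuous and not a polynomial, the functions $\sigma(a\cdot x+\beta)$ span a dense subspace of $C(K)$ for each compact $K$. In particular, the fields $w\sigma(a\cdot x+\beta)$ span $\mathbb R^{Nd}$ at every point of $\Omega_N$.

**(P4) Mass distribution principle.** Put $[\mu]_s=\sup_{x,r}r^{-s}\mu(B(x,r))$. If a distribution satisfies $[\mu]_s<\infty$, then $\mathcal H^s(\operatorname{supp}\mu)>0$.

Fix a sequence $F_1,F_2,\dots$ in which every polynomial map $\mathbb R^d\to\mathbb R^d$ with rational coefficients occurs infinitely often. By the Weierstrass theorem, a compact set $K$ is universal as soon as there are $\varphi_j\in\bar{\mathcal A}_{\mathcal F}$ with
$$
|\varphi_j-F_j|\le 1/j\quad\text{on }K,\qquad j\ge1. \tag{3.1}
$$

**Lemma 3.1.** *The $\mu$-UAP holds if and only if there are universal sets of $\mu$-measure arbitrarily close to $1$.*

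*Proof.* Sufficiency is immediate. For necessity, fix $\eta>0$ and choose $\varphi_j\in\mathcal A_{\mathcal F}$ with $\mu\{|\varphi_j-F_j|>1/j\}<2^{-j}\eta$. The points of $\operatorname{supp}\mu$ at which all the inequalities (3.1) hold form a universal set of measure at least $1-\eta$. ∎

Both of our lower bounds rest on the next lemma. It lets us treat the targets one at a time without losing dimension.

**Lemma 3.2.** *Let $s>0$, and let $\mathcal M$ be a class of distributions with $[\mu]_s<\infty$. Suppose that for every $\mu\in\mathcal M$, continuous $F$ and $\varepsilon>0$ there are $\nu_n\in\mathcal M$ and $\varphi_n\in\bar{\mathcal A}_{\mathcal F}$ such that*

- *(a) $W_\infty(\nu_n,\mu)\to0$;*
- *(b) $|\varphi_n-F|<\varepsilon$ on $\operatorname{supp}\nu_n$ for all large $n$;*
- *(c) $\displaystyle\lim_{r_0\to0}\ \limsup_{n\to\infty}\ \sup_{x,\ r\le r_0}r^{-s}\nu_n(B(x,r))=0$.*

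*Then every $\mu_0\in\mathcal M$ is a $W_\infty$-limit of distributions $\mu'$ with universal support and $[\mu']_s<\infty$.*

*Proof.* Put $\delta_n=W_\infty(\nu_n,\mu)$. For $r\ge r_0$,
$$
\nu_n(B(x,r))\le\mu(B(x,r+\delta_n))\le[\mu]_s(1+\delta_n/r_0)^s r^s .
$$
Together with (c), this gives $\limsup_n[\nu_n]_s\le[\mu]_s$.

Fix $\eta_0>0$. Given $\mu_{j-1}$ and $\eta_{j-1}$, apply the hypothesis with $F=F_j$ and $\varepsilon=1/j$. We obtain $\mu_j\in\mathcal M$ and $\varphi_j\in\bar{\mathcal A}_{\mathcal F}$ with
$$
W_\infty(\mu_j,\mu_{j-1})\le\eta_{j-1},\qquad[\mu_j]_s\le[\mu_{j-1}]_s+2^{-j},\qquad|\varphi_j-F_j|<1/j\ \text{ on }\operatorname{supp}\mu_j .
$$
Choose $0<\eta_j\le\eta_{j-1}/2$ so that the last inequality persists on the closed $2\eta_j$-neighbourhood of $\operatorname{supp}\mu_j$.

The $\mu_j$ converge weakly to a distribution $\mu'$ with $W_\infty(\mu',\mu_j)\le2\eta_j$ for every $j\ge0$. Hence (3.1) holds on $\operatorname{supp}\mu'$. The mass of an open ball is weakly lower semicontinuous, so $[\mu']_s\le[\mu_0]_s+1$. Finally, $\eta_0$ was arbitrary. ∎

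### 3.2. Proof of Theorem 2.3

Let $\mathcal M$ consist of the distributions with bounded Lebesgue density. By mollification, every distribution is a $W_\infty$-limit of elements of $\mathcal M$. In view of (P4), it suffices to verify the hypothesis of Lemma 3.2 with $s=1$.

Let $\mu\in\mathcal M$ have density at most $M$, and fix $F$ and $\varepsilon$. Divide $\mathbb R^d$ into half-open cubes $Q$ of side $\delta=1/n$, and keep the finitely many with $\mu(Q)>0$. Let $c_Q$ be the centre of $Q$, and put $c_Q'=c_Q+\frac\delta4e_1$. Since finite sets are universal, there is $\varphi_n\in\mathcal A_{\mathcal F}$ with
$$
\varphi_n(c_Q),\ \varphi_n(c'_Q)\in B(F(c_Q),\varepsilon/2)\qquad\text{for every }Q.
$$
The preimage under $\varphi_n$ of the segment between these two points is an arc from $c_Q$ to $c'_Q$. Stop this arc when it first reaches distance $\delta/4$ from $c_Q$, and call the resulting compact arc $\Gamma_Q\subset Q$. For large $n$, uniform continuity of $F$ near $\operatorname{supp}\mu$ gives
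$$
|\varphi_n-F|<\varepsilon\quad\text{on every }\Gamma_Q. \tag{3.2}
$$

Send each $u\in[0,\delta/4]$ to the first point of $\Gamma_Q$ at distance $u$ from $c_Q$. This map is Borel, because the first hitting time increases with $u$. Let $\nu_Q$ be the image of normalized Lebesgue measure under it. On a ball of radius $r$ the distance to $c_Q$ varies by at most $2r$, so
$$
\nu_Q(B(x,r))\le 8r/\delta .
$$

Put $\tilde\nu_n=\sum_Q\mu(Q)\nu_Q$. Then $W_\infty(\tilde\nu_n,\mu)\le\sqrt d\,\delta$. A ball of radius $r\le\delta$ meets at most $3^d$ cubes, so its $\tilde\nu_n$-mass is at most $8\cdot3^dM\delta^{d-1}r$. For $r>\delta$ we have $\tilde\nu_n(B(x,r))\le\mu(B(x,(1+\sqrt d)r))$. In both cases,
$$
\tilde\nu_n(B(x,r))\le C_dM\,r\max(r,\delta)^{d-1}. \tag{3.3}
$$

Let $\nu_n\in\mathcal M$ be the convolution of $\tilde\nu_n$ with the uniform distribution on a ball about the origin. Take its radius less than $\delta$, and so small that the inequality in (3.2) holds on $\operatorname{supp}\nu_n$. Then (a) and (b) hold. Convolution preserves (3.3), and (3.3) implies (c) because $d\ge2$. ∎

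### 3.3. Proof of Theorem 2.4

We first identify some maps in $\bar{\mathcal A}:=\bar{\mathcal A}_{\mathcal F_L}$ and deduce statements 1 and 2. We then bound the dimension from above by a covering argument, and from below by constructing horseshoes.

Write $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let $\mathcal C$ be the convex hull of $\mathcal N$, closed under locally uniform convergence. Note that $0\in\mathcal N=-\mathcal N$, and that $\|Dv\|,\|D^2v\|\le\frac12$ for $v\in\mathcal N$.

**Lemma 3.3.** *The set $\bar{\mathcal A}$ contains*

- *(i) all orientation-preserving rigid motions;*
- *(ii) the matrices $e^{t\Lambda}$, $t\ge0$, with their diagonal entries in any order;*
- *(iii) the maps $x\mapsto e^Tg(x)$, for $T\ge0$ and $g\in\mathcal A_{\mathcal C,T}$.*

*Proof.* Statement (i) is clear. The field $\frac12(L+L^\top)x$ is the sum of $Lx$ and a skew-symmetric linear field, so (P1) applies to it. Conjugating its flow by rotations gives (ii).

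For (iii), write $g$ as the time-$T$ map of $\dot y=v_t(y)$ with $v_t\in\mathcal C$, using the zero field to fill any unused time. Then $x=e^ty$ solves
$$
\dot x=x+e^tv_t(e^{-t}x).
$$
The substitution $v\mapsto e^tv(e^{-t}\cdot)$ replaces $(w,a)$ by $(e^tw,e^{-t}a)$. For $t\ge0$ it therefore maps $\mathcal N$ into $\mathcal N$, and $\mathcal C$ into $\mathcal C$. Now apply (P1). ∎

#### 3.3.1. Interpolation and approximation

*Proof of statement 1.* If $\lambda_1\ge0$, every $f\in\mathcal F_L$ satisfies $\langle f(x)-f(y),x-y\rangle\ge0$. Distances then never decrease, and the UIP fails.

Let $\lambda_1<0$ and $X,Y\in\Omega_N$. Choose a rotation $O$ such that the points of $OY$ have distinct first coordinates. As $t\to\infty$, the tuple
$$
Y_t=e^{t\lambda_1}e^{-t\Lambda}OY
$$
converges to the projection $Y_\infty$ of $OY$ onto the $\lambda_1$-eigenspace of $\Lambda$. By the choice of $O$, we have $Y_\infty\in\Omega_N$.

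The set $\Omega_N$ is connected, and $\sigma$ is not a polynomial. By (P2) and (P3), there is $T$ such that $\mathcal A_{\mathcal N,T}$ steers $X$ to every point of a neighbourhood of $Y_\infty$. Take $t$ so large that $Y_t$ lies in this neighbourhood and $-t\lambda_1\ge T$. Choose $g\in\mathcal A_{\mathcal N,T}$ with $g(X)=Y_t$. By Lemma 3.3, the map $O^{-1}e^{t\Lambda}\circ(e^{-t\lambda_1}g)$ belongs to $\bar{\mathcal A}$, and it sends $X$ to $Y$. This proves the approximate UIP.

Exactness follows by Krener's argument [12]. The span of $\mathcal F_L$ contains $\mathcal N$, so some $f_1,\dots,f_{Nd}\in\mathcal F_L$ form a basis of $\mathbb R^{Nd}$ at $Y$. The map
$$
(t_1,\dots,t_{Nd})\mapsto\varphi^{f_1}_{-t_1}\circ\cdots\circ\varphi^{f_{Nd}}_{-t_{Nd}}(Y)
$$
is a local diffeomorphism at $0$. Small positive $t_i$ thus give a non-empty open set of tuples that can be steered exactly to $Y$. The approximate UIP steers $X$ into this set. ∎

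*Proof of statement 2.* We have $\Sigma(d)=\operatorname{tr}L$. If this is non-negative, all fields in $\mathcal F_L$ have non-negative divergence. Then $\varphi^{-1}(B(0,\frac12))$ never has larger volume than $B(0,\frac12)$, so the zero map cannot be approximated in $L^p$ on the unit ball.

If $\operatorname{tr}L<0$, multiply the $d$ cyclic rearrangements of $e^{t\Lambda}$. This shows that $\bar{\mathcal A}$ contains $x\mapsto cx$ for every $c\in(0,1]$. By Lemma 3.3(iii), it then contains $\mathcal A_{\mathcal C}$. Every ResNet field $W\sigma(Ax+b)$ is a positive multiple of an element of $\mathcal C$. The family of these fields has the UAP for every non-affine Lipschitz $\sigma$ [6, Corollary 3.11], and hence so does $\mathcal F_L$. ∎

#### 3.3.2. The upper bound

We may assume $s_L<d$. Fix $s\in(s_L,d]$, and let $k$ be the integer with $k<s\le k+1$. By convexity, $\Sigma(s)>0$. For a matrix $A$ with singular values $\alpha_1\ge\dots\ge\alpha_d>0$, put
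$$
\omega_s(A)=\alpha_1\cdots\alpha_k\,\alpha_{k+1}^{s-k}.
$$
This function is submultiplicative [9].

Call the *length* of a composition of flows of $\mathcal F_L$ the total time spent on the fields $Lx$ and $x+v(x)$. Let $\psi$ be the inverse of a composition of length $\tau$. The three types of factor contribute as follows.

- Rigid motions have $\omega_s=1$.
- The backward time-$t$ flow of $x+v(x)$ has derivative of norm at most $e^{-t/2}$.
- The Lie product formula, applied to the symmetric and skew parts of $L$, gives $\omega_s(e^{-tL})\le e^{-t\Sigma(s)}$.

Therefore $\omega_s(D\psi)\le e^{-c_0\tau}$ everywhere, where $c_0=\min(\frac12,\Sigma(s))$. Fix $\tau>0$ with $5^dd^{d/2}e^{-c_0\tau}\le1$.

By Grönwall's inequality there is $M\ge1$ such that
$$
\|D\psi\|,\ \|(D\psi)^{-1}\|,\ \|D^2\psi\|\le M
$$
whenever the length is at most $\tau$. The time spent on rigid motions does not enter, since they preserve the norms of first and second variations.

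Let $\psi$ correspond to length exactly $\tau$, let $r\le M^{-2}$, and put $A=D\psi(x)$. The Taylor remainder of $\psi$ on $B(x,r)$ is at most $Mr^2\le\alpha_dr$. Thus $\psi(B(x,r))$ lies in a box with sides $4\alpha_1r,\dots,4\alpha_dr$. This box is covered by at most $5^d\alpha_1\cdots\alpha_k/\alpha_{k+1}^k$ cubes of side $\alpha_{k+1}r$, each contained in a ball of radius $\sqrt d\,\alpha_{k+1}r$. The radii $r_i$ of these balls satisfy
$$
\sum_i r_i^s\le5^dd^{d/2}\omega_s(A)\,r^s\le r^s .
$$
In particular $r_i\le M^{-2}$, so the estimate can be iterated.

For any $\varphi\in\mathcal A_{\mathcal F_L}$, split $\varphi^{-1}$ into blocks of length $\tau$ followed by one shorter block, which is $M$-Lipschitz. We conclude that for $r\le M^{-2}$ the set $\varphi^{-1}(B(0,r))$ is covered by balls with
$$
\sum_i r_i^s\le(Mr)^s .
$$
If $K$ is universal, then for every $r>0$ it is contained in such a set. Hence $\mathcal H^s(K)=0$. Letting $s\downarrow s_L$ gives $\operatorname{adim}\mathcal F_L\le s_L$. ∎

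#### 3.3.3. The lower bound

We first show that, in the presence of interpolation, a horseshoe yields large universal sets. For $1\le k<d$, identify $\mathbb R^{k+1}$ with $\mathbb R^{k+1}\times\{0\}\subset\mathbb R^d$.

**Lemma 3.4.** *Let $\mathcal F$ have the approximate UIP, let $I$ be a compact interval, and let $J\ge2$. For $1\le j\le J$, let $\xi_j:I^k\to I^k$ be contractions, and let $\zeta_j:I\to I$ be affine maps of slope $\kappa\in(0,1)$ with disjoint images. Suppose that some $h\in\bar{\mathcal A}_{\mathcal F}$ satisfies*
$$
h(y,\zeta_j(z))=(\xi_j(y),z)\qquad\text{for all }y\in I^k,\ z\in I,\ 1\le j\le J .
$$
*Then $\operatorname{adim}\mathcal F\ge t:=k+\log J/\log(1/\kappa)$.*

*Proof.* Let $Z$ be the Cantor set of the points $z(j_1j_2\dots)=\lim_n\zeta_{j_1}\circ\cdots\circ\zeta_{j_n}(z_0)$, where $z_0\in I$ is arbitrary. Then
$$
h^n\big(y,z(j_1j_2\dots)\big)=\big(\xi_{j_n}\circ\cdots\circ\xi_{j_1}(y),\ z(j_{n+1}j_{n+2}\dots)\big). \tag{3.4}
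$$
Let $\mu_*$ be the distribution on $I^k\times Z$ under which $y$ and the digits $j_i$ are independent and uniform. Because the images of the $\zeta_j$ are disjoint, $[\mu_*]_t<\infty$. Let $\mathcal M$ consist of the distributions bounded by a multiple of $\mu_*$. By (P4), it suffices to verify the hypothesis of Lemma 3.2 for each $s\in(0,t)$.

Fix $\mu\le M\mu_*$, $F$ and $\varepsilon$. Partition $I^k\times Z$ into Borel sets $E_1,\dots,E_N$, and choose $b_i\in\mathbb R^d$, so that $|F-b_i|<\varepsilon/4$ on $E_i$. Let $y_*$ be the fixed point of $\xi_1$, and pick distinct $z_1,\dots,z_N\in Z$. By interpolation, some $\phi\in\mathcal A_{\mathcal F}$ satisfies $|\phi(y_*,z_i)-b_i|<\varepsilon/2$ for all $i$. Fix $l$ so large that $|\phi-b_i|<\varepsilon/2$ on each of the compact sets
$$
U_i=\xi_1^l(I^k)\times\{z\in Z\mid z\text{ and }z_i\text{ have the same first }l\text{ digits}\}.
$$

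For $x\in E_i$, define $\Pi_n(x)$ by overwriting $2l$ digits of $x$. Replace the digits in positions $n+1,\dots,n+l$ by $1$, and the next $l$ digits by the first $l$ digits of $z_i$. Let $\nu_n$ be the image of $\mu$ under $\Pi_n$, and put $\varphi_n=\phi\circ h^{n+l}$.

We have $|\Pi_n(x)-x|\le|I|\kappa^n$, which gives (a). By (3.4) and continuity, $h^{n+l}$ maps the closure of $\Pi_n(E_i)$ into $U_i$. On this closure $|F-b_i|\le\varepsilon/2$ for large $n$, which gives (b). Overwriting $2l$ digits by a fixed word sends $\mu_*$ to a measure bounded by $J^{2l}\mu_*$. Hence $\nu_n\le NJ^{2l}M\mu_*$ for all $n$. This gives $\nu_n\in\mathcal M$ and, since $s<t$, also (c). ∎

It remains to build horseshoes of nearly optimal dimension. We use maps that contract at large scales, so that orbits stay bounded, but that are hyperbolic with fixed axes near each lattice point.

*Proof of equality in statement 3.* If $\Sigma(d)<0$, statement 2 and Lemma 3.1 give $\operatorname{adim}\mathcal F_L=d=s_L$. Assume therefore that $\Sigma(d)\ge0$, so that $\Sigma(s_L)=0$. Write $s_L=k+\gamma$ with $k$ an integer and $0<\gamma\le1$. Then $1\le k<d$, and by convexity
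$$
\Sigma(k)=-\gamma\lambda_{k+1}<0 .
$$

Call a map of $\mathbb R^{k+1}$ *available* if it is the restriction of an element of $\bar{\mathcal A}$ preserving this subspace. Multiply the $k$ matrices obtained from $e^{t\Lambda/k}$ by cyclically permuting the first $k$ diagonal entries. With $p=e^{-t\Sigma(k)/k}$, this shows that
$$
D_p=\operatorname{diag}(p^{-1},\dots,p^{-1},p^{k/\gamma})\quad\text{is available for all }p\ge1. \tag{3.5}
$$

*Step 1: rotating all lattice cells at a fixed cost.* Define $P\in SO(k+1)$ by $Pe_i=e_{i+1}$ for $i\le k$ and $Pe_{k+1}=(-1)^ke_1$. Write $P=e^S$ with $S$ skew-symmetric. Let $\chi$ be smooth, equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac13,\infty)$. Let $g$ be the time-one flow of
$$
u(x)=\sum_{z\in\mathbb Z^{k+1}}\chi(|x-z|)\,S(x-z).
$$
Then $|g(x)-x|\le1$ everywhere, and $g(z+y)=z+Py$ for $z\in\mathbb Z^{k+1}$ and $|y|\le\frac14$. Extend $u$ to $\mathbb R^d$ so that it is independent of the remaining coordinates and has zero components along them.

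Since $u$ is smooth, periodic and odd, $u(x)=\sum_{j\ne0}w_j\sin(2\pi j\cdot x)$ with rapidly decreasing $w_j$. Since $\sigma$ is periodic and non-constant, it has a non-zero Fourier coefficient at some frequency $\omega>0$. Thus $\sin(\omega\,\cdot)$ is an integral over one period of translates of $\sigma$ against a bounded function. It follows that, for $a\neq0$,
$$
w\sin(a\cdot x)\in C_\sigma|w|(|a|+|a|^2)\,\mathcal C ,
$$
with a constant $C_\sigma$ depending only on $\sigma$. Summing the series gives $u/T\in\mathcal C$ for some $T>0$. By Lemma 3.3(iii), $e^Tg$ is available.

Put $\rho=1/(4\sqrt{k+1})$, $I=[-\rho,\rho]$ and $R=P\circ g^{-1}$. Then
$$
R(z+y)=Pz+y\quad(z\in\mathbb Z^{k+1},\ y\in I^{k+1}),\qquad|R(x)-Px|\le1\quad(x\in\mathbb R^{k+1}). \tag{3.6}
$$

*Step 2: the backward maps.* Let $\ell\ge2\rho^{-(k+1)}$ be an integer, and set
$$
H=\operatorname{diag}(\ell,\dots,\ell,q),\qquad q=c\,\ell^{-k/\gamma},\qquad c=e^{-T(1+k/\gamma)}<1 .
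$$
Since $\gamma\le1$, we have $q\le\frac12$ and $\det H<1$. Also $H^{-1}=e^TD_{p}$ with $p=e^T\ell$, so $H^{-1}\circ g$ is available by (3.5). Consequently each of the maps
$$
\psi_\theta(x)=R(Hx+\theta e_{k+1}),\qquad\theta\in[0,1],
$$
has an available inverse.

By (3.6), $|\psi_\theta(x)-PHx|\le2$. Moreover $(PH)^{k+1}=(-1)^k(\det H)\,\mathrm{Id}$, so $\sum_j\|(PH)^j\|<\infty$. Therefore all the sets
$$
\psi_{\theta_m}\circ\cdots\circ\psi_{\theta_1}(I^{k+1}),\qquad m\ge1,\quad\theta_i\in[0,1],
$$
lie in a single ball. Let $C_\ell$ be the number of cubes $z+I^{k+1}$, $z\in\mathbb Z^{k+1}$, that meet this ball.

*Step 3: counting plates.* A *plate* is a set $z+I^k\times I'$, where $z=(z',z'')\in\mathbb Z^k\times\mathbb Z$ and $I'\subset I$ is a closed interval. Its image under $x\mapsto Hx+\theta e_{k+1}$ is
$$
(\ell z'+\ell I^k)\times(qz''+qI'+\theta). \tag{3.7}
$$
The last factor has length at most $\rho$. It therefore lies in an integer translate of $I$ for a set of $\theta\in[0,1]$ of measure at least $\rho$. Call these $\theta$ *good* for the plate.

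The interval $\ell I$ contains at least $2(\ell-1)\rho-1\ge\ell\rho$ integer translates of $I$. So for good $\theta$, the set (3.7) contains at least $(\ell\rho)^k$ disjoint plates having the same last factor as (3.7). By (3.6), $R$ translates each of them onto a plate. By averaging over $\theta$, any finite collection of plates admits a $\theta$ that is good for at least a fraction $\rho$ of them.

Start from the plate $I^{k+1}$, choose $\theta_1,\dots,\theta_m$ successively in this way, and put $\Psi=\psi_{\theta_m}\circ\cdots\circ\psi_{\theta_1}$. By induction, there are at least $(\rho^{k+1}\ell^k)^m$ disjoint closed cubes $V\subset I^k$ such that $\Psi$ maps $V\times I$ onto a plate by an affine map with linear part $H^m$. These plates are disjoint because $\Psi$ is injective. By Step 2, a single cube $z+I^{k+1}$ contains
$$
J\ge(\rho^{k+1}\ell^k)^m/C_\ell
$$
of them.

*Step 4: conclusion.* The available map $h(x)=\Psi^{-1}(x+z)$ sends $J$ disjoint sets $I^k\times I_j$ onto sets $V_j\times I$, affinely and with linear part $H^{-m}$. For large $m$ we have $J\ge2$, and Lemma 3.4 applies with $\kappa=q^m$. Letting $m\to\infty$ gives
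$$
\operatorname{adim}\mathcal F_L\ \ge\ k+\frac{k\log\ell+(k+1)\log\rho}{(k/\gamma)\log\ell-\log c}.
$$
The constants $\rho$ and $c$ do not depend on $\ell$. As $\ell\to\infty$, the right-hand side tends to $k+\gamma=s_L$. ∎

### 3.4. Proof of Theorem 2.6

A purely atomic distribution has almost all of its mass on a finite set, so 1 implies 2. Clearly 2 implies 3. Suppose now that the non-atomic part $\mu_c$ of $\mu$ is non-zero. We construct a family violating 3. It can rearrange points freely in one half-space, but it can bring them there only by pushing most other points further away.

*Step 1: the family.* Two distinct lines meet in a $\mu_c$-null set, so only countably many lines have positive $\mu_c$-mass. After a rigid change of coordinates, write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and assume that every vertical line is $\mu_c$-null and that $\operatorname{supp}\mu\subset\{z\ge2\}$.

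Let $\pi$ be the $y$-marginal of $\mu_c$, normalized to have mass one. It has compact support and no atoms, so $\sup_c\pi(B(c,r))\to0$ as $r\to0$. Put $V(y)=|y|^2/(1+|y|^2)$, and choose a decreasing sequence $\eta_n\in(0,1)$ with
$$
\pi\{y\mid V(y-c)<\eta_n\}\le2^{-n-2}\qquad\text{for all }c\in\mathbb R^{d-1},\ n\ge1. \tag{3.8}
$$
Put $\tau_n=4/\eta_n$. Choose smooth, bounded, Lipschitz functions $\alpha,\chi_1,\chi_2$ on $\mathbb R$ such that

- $\alpha>0$, and $\alpha(z)\le1/\tau_n$ whenever $z\ge n-1$;
- $\chi_1>0$ on $(-\infty,0)$, and $\chi_1=0$ on $[0,\infty)$;
- $\chi_2=0$ on $(-\infty,-2]$, and $\chi_2=1$ on $[-1,\infty)$.

Let $\mathcal F$ consist of the constant field $e_d$ and the fields
$$
g_{w,a,\beta}(x)=\chi_1(z)\,w\sin(a\cdot x+\beta),\qquad f_c(x)=\chi_2(z)\big(V(y-c)-\alpha(z)\big)e_d,
$$
with arbitrary parameters. All of them are smooth, bounded and Lipschitz.

*Step 2: the exact UIP holds.* The flows of the fields $g_{w,a,\beta}$ fix $\{z\ge0\}$ pointwise. By (P2) and (P3), they steer any tuple of distinct points in $\{z<0\}$ to any other.

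Suppose that a tuple has a point $(y_i,z_i)$ with $z_i\ge0$. First move all its points in $\{z<0\}$ into $\{z<-2\}$, where every $f_c$ vanishes. Then apply $f_{y_i}$. The $i$th point obeys $\dot z=-\alpha(z)$ and enters $\{z<0\}$ in finite time, so the number of points in $\{z<0\}$ increases.

After finitely many rounds, all points lie in $\{z<0\}$. Steer them to the targets translated by $-Te_d$, with $T$ large, and then apply $e_d$ for time $T$.

*Step 3: the $\mu$-UAP fails.* Fix $\varphi\in\mathcal A_{\mathcal F}$. Delete from its control all intervals on which a field $g_{w,a,\beta}$ is used. If the trajectory of $x$ under the shortened control stays in $\{z\ge0\}$, then it still ends at $\varphi(x)$. Continue the shortened control by $e_d$ for all later times. In $\{z\ge0\}$, its trajectories satisfy
$$
\dot y=0,\qquad\dot z\ge V(y-c(t))-\alpha(z), \tag{3.9}
$$
where $c(t)$ is piecewise constant and we set $c(t)=0$ while $e_d$ is used.

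Divide $[0,\infty)$ into consecutive intervals $J_1,J_2,\dots$ of lengths $\tau_1,\tau_2,\dots$. Consider the set of $y$ for which $V(y-c(t))<\eta_n$ during more than half of $J_n$. By (3.8), Fubini's theorem and Markov's inequality, its $\pi$-measure is at most $2^{-n-1}$. Hence a set of $y$ of $\pi$-measure at least $\frac12$ satisfies
$$
\int_{J_n}V(y-c(t))\,dt\ge\frac{\eta_n\tau_n}2=2\qquad\text{for every }n. \tag{3.10}
$$

Take such a $y$ and an initial height $z\ge2$. We claim that $z\ge n+1$ at the start of $J_n$, and that $z\ge n$ throughout $J_n$. Suppose the first assertion holds for some $n$. As long as $z\ge n-1$, (3.9) gives
$$
\dot z\ge V(y-c(t))-1/\tau_n .
$$
So $z$ falls by at most $1$ during $J_n$, and by (3.10) it ends at height at least $n+2$. The claim follows by induction.

Thus every $\varphi\in\mathcal A_{\mathcal F}$ satisfies $|\varphi|\ge1$ on a set of $\mu$-measure at least $\frac12\mu_c(\mathbb R^d)$. The zero map cannot be approximated, and the $\mu$-UAP fails. ∎
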